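# Personalized Federated Model Selection with Polylogarithmic Regret for Every Group of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Fed-POE framework of Ghari and Shen, a server stores $D$ past federated models, and each of $N$ clients evaluates at most $M$ of them per time step. Their main theorem bounds personalized and global regret by a quantity of order $\sqrt{DT\ln D}$ over $T$ steps, plus a start-up term. This bound does not improve with $N$ or $M$. For exp-concave losses, the best known single-client methods have regret of order $(D/M)\ln D$. This paper shows that collaboration can remove the polynomial dependence on $D$ as well as on $T$. For bounded exp-concave losses, arbitrary fixed data streams and $M\ge3$, one efficient algorithm gives every group of $n$ clients average regret
$$\tilde O\Big(1+\frac{\min\{D,\,(N+D)/n\}}{M}\Big)$$
against every stored model, on every time interval after that model is stored. The group may be chosen in hindsight, and its members need not have similar data. Lower bounds show that the rate is optimal up to logarithmic factors for every $n$. They also show that it requires both collaboration and streams that do not react to the algorithm.

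## 1 Introduction

Clients that predict on streaming data can use a locally trained model, the current federated model, or an earlier federated model that suits their data better. Ghari and Shen [1] proposed Fed-POE to combine these options. The server stores $D$ models during the first $U$ steps, and each client evaluates at most $M$ stored models per step. With the best learning rate, Theorem 3 of [1] bounds the expected personalized and global regrets by $O(\sqrt{DT\ln D}+U)$.

In Fed-POE, every client searches the stored models on its own. Such a search can be improved [3, 4], but it cannot cost less than order $\min\{T,D/M\}$. Sharing the search is known to help when all clients are compared with one common model [5]. That guarantee says little about personalization, because a model can be excellent for half of the clients, poor for the rest, and unremarkable on average. The streams may also change, so a model that helps some clients now may be useless by the time others learn of it.

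This paper proposes Fed-Scout, an algorithm that shares the search without averaging losses across clients. Each stored model is monitored by a random set of clients, called its scouts. They report the model when it threatens to outperform their current mixture. All clients use a random sample of the reported models, and the procedure is repeated on the models that this sample fails to match. The contributions are as follows.

- Every group of clients has regret polylogarithmic in $T$, with a coefficient that decreases in the size of the group (Theorem 1). Personalized and global regret are the cases of size $1$ and $N$.
- If the clients have $k$ distinct best models in hindsight, their average personalized regret is $\tilde O(1+k(1+D/N)/M)$, plus the same term $U$ as in [1]. Neither $k$ nor the groups need to be known (Corollary 1).
- The group rate is optimal up to logarithmic factors. Without collaboration, or against reactive streams, even a group of $N/2$ clients can be forced to pay order $\min\{T,D/M\}$ (Theorem 2).

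## 2 Related Works

**Prediction with Limited Advice.** For one learner that sees $M\le D$ of $D$ experts per step, Seldin et al. [3] obtain regret $O(\sqrt{(D/M)T\ln D})$. For bounded exp-concave losses and $M\ge3$, Saad and Blanchard [4] obtain $O((D/M)\ln(D/\delta))$ with probability $1-\delta$, and prove a lower bound of order $D/M$. Section 4.1 borrows three of their ideas: predicting with the midpoint of two sampled models, centering estimates at a sampled loss, and adding an optimistic quadratic term. The weight update there is a variant of fixed share [15]. Lu et al. [16] study regret on all intervals with two queries per step.

**Collaborative Model Selection.** Budgeted federated model selection is studied in [1, 2]. Li et al. [5] show that collaboration lowers global regret when computation is limited. With a constant budget, their rate per client is $\tilde O(\sqrt{T(1+D/N)})$. Guarantees for unknown coalitions originate with Awerbuch and Kleinberg [6]; see also [7]. There, members of a coalition have the same expected losses. Pal et al. [8] treat latent clusters with stochastic rewards. In the present setting, the losses within a group can be unrelated and non-stochastic.

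**Small Pools of Experts.** Memory-bounded algorithms [9, 10] maintain a small pool of experts. Peng and Rubinstein [10] discard experts that are covered by a random sample of the pool, and bound the pool size by a doubling argument. Asi et al. [11] show that polylogarithmically many distinct experts suffice for $\tilde O(\sqrt T)$ regret under full information. These works concern a single learner, and they also separate oblivious from adaptive adversaries. Lemma 4 below is a covering argument in the spirit of [10], but it preserves a quadratic margin, which the fast rate needs. Repeatedly sampling and keeping the violators is the method of [12, 13]. The scouts use Page's cumulative sum test [14].

## 3 Preliminaries

This section defines the problem and lists the available bounds.

### 3.1 Online Prediction with Stored Models

Let $N\ge1$ and $D,T\ge2$ be known, and write $[N]=\{1,\dots,N\}$. The set of models is $\mathbb H=[D]\cup\{\mathrm{loc},\mathrm{fed}\}$, where loc and fed are a client's current local and federated models. Stored model $j$ is available from step $\tau_j\le U+1$, and $\tau_{\rm loc}=\tau_{\rm fed}=1$.

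At step $t$, client $i$ selects at most $M$ available stored models. It evaluates them, together with loc and fed, on its new sample. It then predicts, observes the label $y_{i,t}$, and incurs a loss $\hat\ell_{i,t}$. Predictions lie in a convex set. Let $z_{i,t}(j)$ be the output of model $j$ and $\ell_{i,t}(j)=\mathcal L(z_{i,t}(j),y_{i,t})$ its loss. For an interval $I$ of steps, define the regret
$$R_i(j,I)=\sum_{t\in I}\big(\hat\ell_{i,t}-\ell_{i,t}(j)\big).$$
The following assumptions are used.

**B1.** The loss satisfies $0\le\mathcal L\le1$.

**B2.** Outputs, labels and storage times are arbitrary, but are fixed independently of the random choices of the selection algorithm.

**B3.** For a known $\beta\in(0,1/4]$ and all $z,z',y$,
$$\mathcal L\Big(\frac{z+z'}2,y\Big)\le\frac{\mathcal L(z,y)+\mathcal L(z',y)}2-2\beta\big(\mathcal L(z,y)-\mathcal L(z',y)\big)^2 .$$

B1 is the assumption of Theorem 3 in [1]. B2 holds for Fed-POE's training rule on any fixed streams, since that rule does not use the selected models.

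B3 is the curvature condition of [4]. It concerns the prediction, so the models may be non-convex in their parameters. For an $\alpha$-exp-concave loss with $\alpha\le1$, the midpoint improves on the average of two losses $\ell,\ell'\in[0,1]$ by at least
$$\alpha^{-1}\ln\cosh\big(\alpha(\ell-\ell')/2\big)\ge\alpha(\ell-\ell')^2/10 .$$
Hence B3 holds with $\beta=\alpha/20$. After rescaling, this covers bounded square loss, and cross-entropy with probabilities bounded away from zero.

### 3.2 Existing Regret Bounds

Let $j_i^*\in\mathbb H$ minimize the total loss of client $i$, and let $j^*$ minimize the total loss of all clients. As in [1], the personalized regret is $R_i(j_i^*,[T])$ and the global regret is $\frac1N\sum_iR_i(j^*,[T])$. Let $k$ be the number of distinct models among $j_1^*,\dots,j_N^*$. The table omits logarithms, $\beta$ and $U$.

| Method | Uses B3 | Average personalized regret | Global regret |
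|---|---|---|---|
| Fed-POE [1] | no | $\sqrt{DT}$ | $\sqrt{DT}$ |
| [3] at each client | no | $\sqrt{T(1+D/M)}$ | $\sqrt{T(1+D/M)}$ |
| [5], constant $M$ | no | not treated | $\sqrt{T(1+D/N)}$ |
| [4] at each client | yes | $1+D/M$ | $1+D/M$ |
| Fed-Scout | yes | $1+\min\{D,\,k(1+D/N)\}/M$ | $1+D/(NM)$ |

## 4 Personalized Federated Learning Methods

This section first describes a learner that runs within one client. It then explains how the server supplies such learners with short lists of models. Throughout, $M\ge3$.

### 4.1 Ensemble Learning

A *learner* has a parameter $b\in(0,1/4]$, a number $K$ of slots, and a probability $\rho$ of being tested at a step. At step $t$, a nonempty subset of its *experts* is awake. Each awake expert $e$ proposes a distribution $\nu_t(e)$ over available models. A single model is identified with its point mass.

The learner may also *watch* some models, which are tested but receive no weight. Awake experts and watched models are called *items*. A model in both roles counts as two items.

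**Algorithm 1: Step $t$ of a learner** (initially $w_1(e)=1$)

1. Form the mixture $\pi_t=\sum_e w_t(e)\nu_t(e)\big/\sum_e w_t(e)$, where both sums run over awake experts.
2. Put $\pi_t$ in slot $0$. Fill the next slots with the awake experts in a fixed order, and after them the watched models.
3. If the learner is tested, draw an *anchor* model from $\pi_t$ and open $\min\{K,M-2\}$ uniformly chosen slots. Independently draw one model from the distribution in each occupied open slot.
4. For each such slot $e$, let $x_e$ be the loss of the anchor minus the loss of the drawn model. Set all other $x_e$ to zero. For a coefficient $g\in(0,b]$, define
$$X^g_t(e)=x_e+gx_e^2-bx_0^2 .$$
5. Set $w_{t+1}(e)=1+w_t(e)\exp\big(\tfrac b8X_t^{b/2}(e)\big)$ for awake experts, and $w_{t+1}(e)=1$ for the others.

Each slot is opened with probability $q=\rho\min\{1,(M-2)/K\}$. Since $M-2\ge M/3$,
$$1/q\le(1+3K/M)/\rho.\tag{1}$$

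### 4.2 Model Selection

Fix $\delta\in(0,1)$ and set
$$\Lambda=\ln\frac{30(NDT)^3}{\delta},\qquad B=\lceil\log_{3/2}(2T)\rceil,\qquad L=\lfloor\log_2D\rfloor+1,$$
$$\Gamma=(B+1)\Lambda,\qquad \beta_1=\frac\beta{16},\qquad\gamma=\frac{\beta}{1536(B+1)} .$$
A *channel* is a pair $(a,r)$. The *scale* $a\le N$ is one of $1,2,4,\dots$, and the *level* $r$ is one of $0,\dots,L-1$. Let $H$ be the number of channels. Define
$$p_{a,r}=\min\Big\{1,\frac{6N\Gamma\,2^r}{aD}\Big\},\qquad K_a=\min\Big\{D,\Big\lceil\frac{13\Gamma(N+D)}a\Big\rceil\Big\}.$$

Before step 1, the server draws the following subsets of $[D]$ for each channel, with all inclusions independent.

- The *sample* $\Sigma^{a,r}$ contains each index with probability $p_{a,r}$.
- The *scouting set* $Q_i^{a,r}$ of client $i$ contains each index with probability $1/a$.

The server also maintains *candidate sets* $C_t^{a,r}$. At level $0$, all available stored models are candidates. Higher levels start empty.

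Every client runs the following learners.

| Learner | $b$ | $K$ | $\rho$ | Awake experts | Watched models |
|---|---|---|---|---|---|
| channel $(a,r)$ | $\beta_1$ | $2K_a+2$ | $1/(6H)$ | loc and $C_t^{a,r}\cap\Sigma^{a,r}$ | $C_t^{a,r}\cap Q_i^{a,r}$ |
| private | $\beta_1$ | $D+2$ | $1/6$ | loc and all available stored models | none |
| master | $\beta$ | $H+4$ | $1/6$ | loc, fed and the $H+1$ mixtures above | none |

If either intersection in the first row has more than $K_a$ elements, only its first $K_a$ elements are used.

**Algorithm 2: Step $t$ of Fed-Scout**

1. The server announces the candidate sets.
2. Each client forms the mixtures of its learners. It draws $J,J'$ independently from the master's mixture $\Pi_t$.
3. With probability $1/2$, the client predicts the midpoint of the outputs of $J$ and $J'$, and tests no learner. Otherwise it predicts with $J$ and tests one learner, so that each learner is tested with overall probability $\rho$.
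4. After seeing the label, the client updates all learners by Algorithm 1.
5. In each channel, the client computes, for every watched model $j$,
$$Y_t(j)=X_t^\gamma(j)+\max\{0,Y_{t-1}(j)\}.$$
Here $Y_0=0$, and $Y_t(j)=0$ when $j$ is not watched. The client *flags* $j$ if $Y_t(j)>10\Lambda/\gamma$.
6. The server sets $C_{t+1}^{a,r+1}$ to the set of models that some client flagged in channel $(a,r)$ at step $t$.

Training and storage of models proceed as in [1], or by any other rule consistent with B2.

**Efficiency of Fed-Scout.** In a test step, a client evaluates $J$, one anchor and at most $M-2$ further models. In other steps it needs only $J$ and $J'$. The budget is therefore respected on every run. Bookkeeping takes $O(HD)$ scalars and operations per client and step, where $H=O(\ln D\,\ln 2N)$. For selection, clients upload only the indices of flagged models.

Define the effective number of models for a group of size $n$ as
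$$\kappa_n=\min\Big\{D,\frac{N+D}n\Big\}.$$

**Theorem 1.** *There is a universal constant $C$ with the following property. Under B1–B3 and with $M\ge3$, Fed-Scout satisfies the bounds below with probability at least $1-\delta$, simultaneously for all $j\in\mathbb H$, all intervals $I\subseteq[\tau_j,T]$ and all $n\in[N]$.*

*(i) Every client has $R_i(j,I)\le\dfrac{C\Lambda}\beta\Big(\Lambda^2+\dfrac DM\Big)$.*

*(ii) Fewer than $n$ clients have $R_i(j,I)>\dfrac{C\Lambda^9}\beta\Big(1+\dfrac{\kappa_n}M\Big)$.*

*(iii) Every group $G\subseteq[N]$ of size $n$ has*
$$\frac1n\sum_{i\in G}R_i(j,I)\le\frac{C\Lambda^{10}}\beta\Big(1+\frac{\kappa_n}M\Big).$$

*If B3 is dropped and clients always predict with $J$, the same holds for any chosen $\beta\in(0,1/4]$, with $\beta|I|$ added to each bound.*

The proof is in Appendix A. The regrets in [1] also count the steps before the comparator was stored, which contribute at most $U$.

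**Corollary 1.** *Under B1–B3 and on the event of Theorem 1,*
$$\frac1N\sum_{i=1}^NR_i(j^*,[T])\le\frac{C\Lambda^{10}}\beta\Big(2+\frac D{NM}\Big)+U,$$
$$\frac1N\sum_{i=1}^NR_i(j_i^*,[T])\le\frac{C\Lambda^{10}}\beta\Big(1+\frac{\min\{D,\,k(1+D/N)\}}M\Big)+U .$$

The first bound is (iii) with $n=N$. For the second, apply (iii) to the $k$ groups of clients that share a best model. Their sizes $n_1,\dots,n_k$ satisfy $\sum_cn_c\kappa_{n_c}\le\min\{ND,k(N+D)\}$. Choosing $\delta=1/T$ gives bounds of the same order in expectation.

**Comparison with Existing Bounds.** Suppose $N\ge D$, $M=3$, and $k$ and $\beta$ are constant. Apart from $U$, both regrets in Corollary 1 are polylogarithmic, whereas every earlier entry in Section 3.2 is polynomial in $D$ or $T$. By (i), a client with no useful partners still attains the rate of [4], up to logarithmic terms.

Without curvature, choosing $\beta=\min\{1/4,\sqrt{(1+\kappa_n/M)/T}\}$ gives $\tilde O(\sqrt{T(1+\kappa_n/M)})$ for groups of a prescribed size $n$. Up to logarithms, this is never worse than the bound of [1].

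## 5 Lower Bounds

This section uses the square loss on $[0,1]$, which satisfies B1 and B3. All stored models are available from step 1. As in Theorem 1, model outputs may be arbitrary. An algorithm sees the data only through labels and the outputs of evaluated models. It may predict any value in $[0,1]$, and clients may share all observations unless stated otherwise. Let
$$\mathcal R_n=\max_{|G|=n}\ \max_{j\in[D]}\ \frac1n\sum_{i\in G}R_i(j,[T]).$$

**Theorem 2.** *There is a universal $c>0$ such that the following hold for every algorithm and every $n\in[N]$.*

*(i) Some fixed data give $\mathbb E\mathcal R_n\ge c\min\{T,1+\kappa_n/M\}$.*

*(ii) If clients share no observations, some fixed data give $\mathbb E\mathcal R_n\ge c\min\{T,1+D/M\}$.*

*(iii) If $n\le N/2$, an environment that reacts to past selections can force $\mathbb E\mathcal R_n\ge c\min\{T,1+D/M\}$.*

The proof is in Appendix B. Since regret never exceeds $T$, part (i) matches Theorem 1(iii) up to logarithmic factors. Part (ii) is the single-learner barrier of [4], proved here for completeness. Part (iii) shows that B2 cannot be removed.

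## 6 Conclusions

For bounded exp-concave losses and $M\ge3$, this paper determined the minimax regret of every group size in budgeted federated model selection, up to logarithmic factors. With at least as many clients as stored models, the cost of personalization is governed by the number of models the clients need, however many are stored. The logarithmic exponents are large and were not optimized, and no empirical claim is made. Reducing those exponents and handling $M=2$ remain open.

## Appendix A: Proof of Theorem 1

Generate the clients' randomness in advance. Use a separate independent uniform variable for every possible choice or draw, including one per client, learner, step and slot. Call these variables the *coins*. Let $\mathbb E_t$ condition on all samples, all scouting sets, and the coins of steps before $t$.

Call an event *typical* if it fails with probability at most $e^{-\Lambda}$. Lemmas 2, 3 and 5 hold on the intersection of the typical events named in their proofs. These events are counted in Section A.5.

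Two standard facts are used. First, suppose $V_t$ is determined by the end of step $t$, $\theta>0$ and $|\theta V_t|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E_te^{\theta V_t}\le\exp\big(\theta\,\mathbb E_tV_t+\theta^2\,\mathbb E_tV_t^2\big).$$
Markov's inequality for the resulting supermartingale shows that, for a fixed interval $I$, the event
$$\sum_{t\in I}V_t\le\sum_{t\in I}\big(\mathbb E_tV_t+\theta\,\mathbb E_tV_t^2\big)+\frac\Lambda\theta\tag{2}$$
is typical. Second, a sum $Z$ of independent Bernoulli variables has $\mathbb Ee^Z\le e^{2\mathbb EZ}$, so the event
$$Z\le2\,\mathbb EZ+\Lambda\tag{3}$$
is typical.

### A.1 Regret with a Quadratic Margin

Fix a client and omit its index. For distributions $\pi,\nu$ on models, let $\ell_t(\pi)$ be the mean loss under $\pi$. Let $d_t(\pi,\nu)$ be the mean of $(\ell_t(j)-\ell_t(j'))^2$ for independent $j\sim\pi$ and $j'\sim\nu$. Define
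$$\Psi_t^{b,g}(\pi,\nu)=\ell_t(\pi)-\ell_t(\nu)-b\,d_t(\pi,\pi)+g\,d_t(\pi,\nu).$$
This quantity is affine in $\nu$, nondecreasing in $g$, and satisfies $\Psi_t^{b,b}(\pi,\pi)=0$. A subscript $I$ on $\Psi$ or $X$ denotes summation over $t\in I$, using each step's distributions.

Since $d_t(\pi,\nu)$ is the sum of the two variances and the squared difference of the means,
$$\max\{d_t(\pi,\pi),\,d_t(\nu,\nu)\}\le2d_t(\pi,\nu).\tag{4}$$

**Lemma 1.** *If $0<g\le b/8$, then for all distributions $\pi,\nu,\mu$,*
$$\Psi_t^{b,g/2}(\pi,\mu)\le\Psi_t^{b,b/4}(\pi,\nu)+\Psi_t^{b/16,g}(\nu,\mu).$$

*Proof.* The right side minus the left side equals
$$\tfrac b4d_t(\pi,\nu)-\tfrac b{16}d_t(\nu,\nu)+g\,d_t(\nu,\mu)-\tfrac g2d_t(\pi,\mu).$$
Taking three independent draws shows that $d_t(\pi,\mu)\le2d_t(\pi,\nu)+2d_t(\nu,\mu)$. With (4), the difference is at least $(b/8-g)\,d_t(\pi,\nu)\ge0$. ∎

### A.2 Guarantees for One Client

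**Lemma 2.** *Consider a learner with parameter $b$ and slot probability $q$. Let $e$ be an item throughout an interval $I$, with distributions $\nu_t$. Put $g=b/2$ if $e$ is an expert, and $g=\gamma$ if it is a watched model. Then*
$$q\,\Psi_I^{b,g/2}(\pi,\nu)-\frac{8\Lambda}g\ \le\ X_I^g(e)\ \le\ q\,\Psi_I^{b,3g/2}(\pi,\nu)+\frac{8\Lambda}g.\tag{5}$$
*If $e$ is an expert, then also*
$$\Psi_I^{b,b/4}(\pi,\nu)\le\frac{32\Lambda}{bq}.\tag{6}$$

*Proof.* Whenever $e$ is an item, $\mathbb E_tX_t^g(e)=q\,\Psi_t^{b,g}(\pi_t,\nu_t)$. Since $g\le b\le1/4$, we have $|X_t^g(e)|\le3/2$. By (4),
$$\mathbb E_tX_t^g(e)^2\le2q\Big(\tfrac{25}{16}d_t(\pi_t,\nu_t)+\tfrac1{16}d_t(\pi_t,\pi_t)\Big)\le4q\,d_t(\pi_t,\nu_t).$$
Whether $e$ is an item at step $t$ is determined before that step's coins. Apply (2) with $\theta=g/8$ to $\pm X_t^g(e)$, replaced by zero when $e$ is not an item. This gives (5).

For an awake expert, the same moment bounds give
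$$\mathbb E_t\exp\big(\tfrac b8X_t^{b/2}(e)\big)\le1+\tfrac{bq}8\,\Psi_t^{b,b}(\pi_t,\nu_t(e)).$$
By the definition of $\pi_t$, the sum of $w_t(e)\Psi_t^{b,b}(\pi_t,\nu_t(e))$ over awake experts is zero. Thus the expected total weight grows by at most the number of experts in each step.

Since $H\le ND$, a learner has at most $3ND$ experts. Hence
$$\mathbb E\sum_ew_{t+1}(e)\le3ND(T+1)\le e^\Lambda,$$
and $\sum_ew_{t+1}(e)\le e^{2\Lambda}$ is typical. If $e$ is awake throughout $I=[s,t]$, then $w_{t+1}(e)\ge\exp(\frac b8X_I^{b/2}(e))$. It follows that $X_I^{b/2}(e)\le16\Lambda/b$. The left inequality in (5) now gives (6). ∎

**Lemma 3.** *For $g\in\{\gamma/4,\ \beta/128\}$, every $j\in\mathbb H$ and every interval $I$,*
$$R(j,I)\le\Psi_I^{\beta,g}(\Pi,j)+2\Lambda/g .$$
*In the variant without B3, this holds with $\beta|I|$ added.*

*Proof.* In a test step, let $V_t=\ell_t(J)-\ell_t(j)$. In any other step, let
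$$V_t=\tfrac12\big(\ell_t(J)+\ell_t(J')\big)-2\beta\big(\ell_t(J)-\ell_t(J')\big)^2-\ell_t(j).$$
By B3, $\hat\ell_t-\ell_t(j)\le V_t$. The two kinds of step are equally likely, so
$$\mathbb E_tV_t=\ell_t(\Pi_t)-\ell_t(j)-\beta\,d_t(\Pi_t,\Pi_t).$$
Since $\beta\le1/4$, the number $V_t+\ell_t(j)$ lies between $\ell_t(J)$ and $\ell_t(J')$. Therefore $|V_t|\le1$ and $\mathbb E_tV_t^2\le2d_t(\Pi_t,j)$. Apply (2) with $\theta=g/2$.

In the variant, take $V_t=\ell_t(J)-\ell_t(j)$ at every step. The conditional mean increases by $\beta d_t(\Pi_t,\Pi_t)\le\beta$, and the other estimates still hold. ∎

### A.3 Covering a List by a Simple Mixture

Put $\beta_2=\beta/256$, so that $3\gamma=\beta_2/(2B+2)$. Consider sequences $P=(P_1,\dots,P_t)$ of distributions on models. A *move* chooses a stored model $j'$ and an interval, and replaces $P_u$ by the equal mixture of $P_u$ and $j'$ for every $u$ in that interval.

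Call $P$ *simple* if it results from the constant sequence loc by at most $B$ moves. For fixed $t$, there are at most $(1+DT^2)^B\le e^{B\Lambda}$ simple sequences.

**Lemma 4.** *Fix a client and lists $S_1,\dots,S_t\subseteq[D]$. Say that $j$ is listed on an interval if it belongs to $S_u$ for every $u$ in that interval. There is a simple sequence $P$ with these properties.*

*(a) The interval $[1,t]$ splits into at most $2B+1$ intervals. On each, $P$ is constant and is supported on loc and on models listed there.*

*(b) If $j$ is listed on $[s,t]$, then $\Psi_{[s,t]}^{\beta_2,3\gamma}(P,j)\le1$.*

*Proof.* Write $b=\beta_2$, $g_m=b/(2m+2)$ and $\Psi^{(m)}=\Psi^{b,g_m}$. Let $\pi'$ be the equal mixture of a distribution $\pi$ and a model $j'$. We first show that, for every step $u$ and every model $j$,
$$\Psi_u^{(m+1)}(\pi',j)\le\Psi_u^{(m)}(\pi,j)-\tfrac12\Psi_u^{(m)}(\pi,j').\tag{7}$$
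Let $\sigma^2$ be the variance of the loss under $\pi$. Put $x=\ell_u(j')-\ell_u(\pi)$ and $y=\ell_u(j)-\ell_u(\pi)$. Then
$$d_u(\pi,\pi)=2\sigma^2,\qquad d_u(\pi,j')=\sigma^2+x^2,\qquad d_u(\pi,j)=\sigma^2+y^2,$$
$$d_u(\pi',\pi')=\sigma^2+\tfrac12x^2,\qquad d_u(\pi',j)=\tfrac12\big(\sigma^2+y^2+(x-y)^2\big).$$
Substituting, twice the difference between the right and left sides of (7) equals
$$(g_m-g_{m+1})(\sigma^2+y^2)+\big(\tfrac b2-g_m\big)x^2+\Big[\tfrac b2x^2+g_my^2-g_{m+1}(x-y)^2\Big].$$
The first two terms are nonnegative. The bracket is nonnegative by Cauchy–Schwarz, because $1/g_{m+1}=1/g_m+2/b$. This proves (7).

We now construct $P^0,\dots,P^B$ such that
$$\Psi_{[s,t]}^{(m)}(P^m,j)\le\Delta_m:=2T(2/3)^m\quad\text{whenever $j$ is listed on }[s,t].\tag{8}$$
The constant sequence $P^0=\mathrm{loc}$ satisfies (8), since each summand is at most $2$.

Given $P^m$, consider all triples $(j',s',v)$ such that $s'\le v\le t$, the model $j'$ is listed on $[s',t]$, and
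$$\Psi_{[s',v]}^{(m)}(P^m,j')>\Delta_{m+1}.$$
If there is no such triple, set $P^{m+1}=P^m$. Then (8) holds because $g_{m+1}\le g_m$.

Otherwise, choose a triple with the largest $s'$ and, for that $j'$ and $s'$, the smallest $v$. By minimality of $v$, every nonempty suffix of $[s',v]$ has a positive sum of $\Psi_u^{(m)}(P_u^m,j')$. Obtain $P^{m+1}$ by the move that mixes in $j'$ on $[s',v]$. Let $j$ be listed on $[s,t]$. Using (7) inside $[s',v]$ and monotonicity in $g$ outside it,
$$\Psi_{[s,t]}^{(m+1)}(P^{m+1},j)\le\Psi_{[s,t]}^{(m)}(P^m,j)-\tfrac12\Psi_{[s,t]\cap[s',v]}^{(m)}(P^m,j').$$
If $s\le s'$, the right side is at most $\Delta_m-\Delta_{m+1}/2=\Delta_{m+1}$. If $s>s'$, the first term is at most $\Delta_{m+1}$ by maximality of $s'$, and the subtracted term is nonnegative. This proves (8) for $m+1$.

Take $P=P^B$. Property (b) follows from $\Delta_B\le1$ and $g_B=3\gamma$. For (a), cut $[1,t]$ at the ends of the at most $B$ intervals used. Each inserted model is listed on the interval where it was inserted. ∎

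### A.4 Each Level Halves the Candidates

Fix a channel $(a,r)$, and omit its superscripts. Let $q_a$ be its slot probability, and let $\pi_i$ be the sequence of mixtures of client $i$ in this channel. Say that client $i$ is *behind $j$ at step $t$* if there is an interval $I=[s,t]$ on which $j$ is always a candidate and, for the losses of client $i$,
$$\Psi_I^{\beta_1,\gamma/2}(\pi_i,j)>\frac{18\Lambda}{\gamma q_a}.$$
This definition applies whether or not $i$ is a scout of $j$.

**Lemma 5.** *No model is ever flagged at level $L-1$. In every channel, if nobody flags $j$ at step $t$, then at most $a\Lambda$ clients are behind $j$ at step $t$.*

*Proof.* Write $p=p_{a,r}$ and $D_r=D2^{-r}$.

*Step 1: the sample.* Condition on all coins, and on the samples and scouting sets of the lower levels at scale $a$. A channel learner takes no input from the master or from higher levels. Hence the whole sequence $(C_t)$ is now fixed, while $\Sigma$ and the $Q_i$ keep their original independent laws.

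For a simple sequence $P$ on $[1,t]$, let $F_{i,t}(P)$ be the set of models $j$ for which there is $s\le t$ such that
$$j\in C_u\ \text{ for all }u\in[s,t]\qquad\text{and}\qquad\Psi_{[s,t]}^{\beta_2,3\gamma}(P,j)>1,$$
using the losses of client $i$. These sets do not depend on $\Sigma$. A fixed set of size greater than $\Gamma/p$ misses $\Sigma$ with probability at most $e^{-\Gamma}$. Since $e^{B\Lambda-\Gamma}=e^{-\Lambda}$, for each $(i,t)$ it is typical that $\Sigma$ meets every $F_{i,t}(P)$ of size greater than $\Gamma/p$.

Let $P^{i,t}$ be the sequence given by Lemma 4 for client $i$ and the lists $C_u\cap\Sigma$, with ties broken by index. Put $F_{i,t}=F_{i,t}(P^{i,t})$. By Lemma 4(b), $F_{i,t}$ is disjoint from $\Sigma$. Therefore
$$|F_{i,t}|\le\Gamma/p,\qquad\text{and }F_{i,t}=\varnothing\text{ if }p=1.\tag{9}$$
By (3), each of the following events is also typical:
$$|C_t\cap\Sigma|\le2p|C_t|+\Lambda,\qquad|Q_i|\le2D/a+\Lambda.\tag{10}$$

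*Step 2: the scouts.* Condition also on $\Sigma$. Watched models occupy slots after the experts and do not affect any weight. So the sequences $\pi_i$, the relation "behind" and the sets $F_{i,t}$ are now fixed, while the $Q_i$ keep their law. By (3), the event
$$\sum_i|F_{i,t}\cap Q_i|\le\frac2a\sum_i|F_{i,t}|+\Lambda\tag{11}$$
is typical. Since $(1-1/a)^{a\Lambda}\le e^{-\Lambda}$, the following event is typical for each $(j,t)$:
$$\text{if more than $a\Lambda$ clients are behind $j$ at step $t$, then one of them has }j\in Q_i.\tag{12}$$

*Step 3: induction on the level.* From here on, the argument is deterministic on the typical events. We show that $|C_t^{a,r}|\le D_r$ for all $t\le T+1$ and $0\le r\le L$. This is clear for $r=0$. Suppose it holds at a level $r<L$.

We have $pD_r\le6N\Gamma/a$ and $\Lambda\le N\Gamma/a$. Hence (10) shows that $C_t\cap\Sigma$ and $Q_i$ each have at most $K_a$ elements. No truncation occurs in this channel.

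Suppose client $i$ watches $j\notin F_{i,t}$ throughout $I=[s,t]$. Split $I$ as in Lemma 4(a). On each part, $P^{i,t}$ is a fixed mixture of experts that are awake throughout that part. Since $\Psi$ is affine in its second argument, (6) gives
$$\Psi_I^{\beta_1,\beta_1/4}(\pi_i,P^{i,t})\le\frac{32(2B+1)\Lambda}{\beta_1q_a}\le\frac\Lambda{\gamma q_a}.$$
Apply Lemma 1 with $b=\beta_1$ and $g=3\gamma$. Because $j\notin F_{i,t}$,
$$\Psi_I^{\beta_1,3\gamma/2}(\pi_i,j)\le\frac\Lambda{\gamma q_a}+1 .$$
By (5), $X_I^\gamma(j)\le9\Lambda/\gamma+1\le10\Lambda/\gamma$. The statistic $Y_t(j)$ is the maximum of $X_{[s,t]}^\gamma(j)$ over the intervals $[s,t]$ on which $j$ is watched. So client $i$ does not flag $j$.

Consequently, client $i$ flags only members of $F_{i,t}\cap Q_i$. If $p=1$, there are no flags. If $p<1$, then $D_r>6N\Gamma/a\ge6\Lambda$, and (9) and (11) give
$$|C_{t+1}^{a,r+1}|\le\frac{2N\Gamma}{ap}+\Lambda=\frac{D_r}3+\Lambda\le\frac{D_r}2 .$$
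Since $C_1^{a,r+1}$ is empty, the induction is complete. As $D_L<1$, no model is flagged at level $L-1$.

Finally, suppose client $i$ is behind $j$ at step $t$ and $j\in Q_i$. Then $i$ watches $j$ throughout the interval $I$ in the definition. The left inequality in (5) gives $X_I^\gamma(j)>10\Lambda/\gamma$, so $i$ flags $j$. Together with (12), this proves the second claim. ∎

### A.5 Completing the Proof

**Probability.** Each client has at most $2ND$ learners, and each learner has at most $3ND$ possible items. Lemma 2 therefore uses at most $12N^3D^2T^2+2N^2DT$ typical events. Lemma 3 uses at most $4NDT^2$. Lemma 5 uses five further families, each with at most $H\cdot NDT\le(NDT)^2$ events. The total is below $30(NDT)^3$, so all of them hold with probability at least $1-\delta$. Assume from now on that they do.

Note that $B,L=O(\Lambda)$, that $H,\Gamma=O(\Lambda^2)$, and that $1/\gamma=O(\Lambda/\beta)$. Let $q_{\rm m}$ and $q_{\rm p}$ be the slot probabilities of the master and the private learner. By (1),
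$$1/q_{\rm m}=O(\Lambda^2),\qquad1/q_{\rm p}=O(1+D/M),\qquad1/q_a=O\big(\Lambda^2(1+K_a/M)\big).$$

**Part (i).** If $j\in\{\mathrm{loc},\mathrm{fed}\}$, then (6) for the master and Lemma 3 with $g=\beta/128$ give $R_i(j,I)=O(\Lambda^3/\beta)$. This proves all three parts for these two models.

For a stored model $j$, apply (6) to the master against the private mixture, and to the private learner against $j$. Combine the two bounds by Lemma 1 with $b=\beta$ and $g=\beta/64$. Lemma 3 then gives
$$R_i(j,I)\le\frac{32\Lambda}{\beta q_{\rm m}}+\frac{32\Lambda}{\beta_1q_{\rm p}}+\frac{256\Lambda}\beta=O\Big(\frac\Lambda\beta\Big(\Lambda^2+\frac DM\Big)\Big).$$

**Part (ii).** Fix a stored model $j$, an interval $I\subseteq[\tau_j,T]$ and a scale $a$. We split $I$ level by level. At level $0$, the model $j$ is a candidate throughout $I$.

Suppose $j$ is a candidate at level $r$ throughout the remaining interval $[s,t]$. Let $u$ be the last step in $[s,t]$ at which nobody flags $j$ at level $r$. If there is none, put $u=s-1$. Define $I_r=[s,u]$. If $u=t$, stop. Otherwise, set step $u+1$ aside. The model is flagged at every step of $[u+1,t]$, so it is a candidate at level $r+1$ throughout $[u+2,t]$. Continue with that interval if it is nonempty.

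By Lemma 5, the process stops no later than level $L-1$. It partitions $I$ into at most $L$ intervals $I_r$ and at most $L$ single steps.

Consider a nonempty $I_r$. Nobody flags $j$ at its last step. By Lemma 5, all but at most $a\Lambda$ clients therefore satisfy
$$\Psi_{I_r}^{\beta_1,\gamma/2}(\pi_i^{a,r},j)\le\frac{18\Lambda}{\gamma q_a}.$$
For each such client, apply (6) to the master against the mixture of channel $(a,r)$. Then use Lemma 1 with $b=\beta$ and $g=\gamma/2$, followed by Lemma 3 with $g=\gamma/4$. This gives
$$R_i(j,I_r)\le\frac{32\Lambda}{\beta q_{\rm m}}+\frac{18\Lambda}{\gamma q_a}+\frac{8\Lambda}\gamma=O\Big(\frac{\Lambda^4}\beta\Big(1+\frac{K_a}M\Big)\Big).$$
Each single step contributes at most $1$. Summing over the levels, all but at most $aL\Lambda$ clients satisfy
$$R_i(j,I)\le O\Big(\frac{\Lambda^5}\beta\Big(1+\frac{K_a}M\Big)\Big).\tag{13}$$

If $n>L\Lambda$, choose the largest scale $a$ with $aL\Lambda<n$. Then $2aL\Lambda\ge n$, so $K_a=O(\Lambda^4(N+D)/n)$. Now (13) proves (ii) with $(N+D)/n$ in place of $\kappa_n$. If $n\le L\Lambda$, the same statement follows from (i), because $D\le L\Lambda(N+D)/n$. Part (i) also proves (ii) with $D$ in place of $\kappa_n$. Using whichever is smaller gives (ii).

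**Part (iii).** By (ii), the $m$-th largest regret in $G$ is at most $C\Lambda^9\beta^{-1}(1+\kappa_m/M)$. For $m\le n$ we have $\kappa_m\le(n/m)\kappa_n$. Hence
$$\frac1n\sum_{m=1}^n\kappa_m\le(1+\ln n)\,\kappa_n\le\Lambda\kappa_n,$$
which gives (iii).

B3 was used only in Lemma 3, and each bound applies that lemma to disjoint subintervals of $I$. Dropping B3 therefore adds at most $\beta|I|$. ∎

## Appendix B: Proof of Theorem 2

In all constructions, loc and fed output $1/2$. Clients not mentioned have all outputs and labels equal to $1/2$. In parts (i) and (ii), the data are random and independent of the algorithm, so averaging yields fixed data with the stated bound.

**A hidden model.** For $2\le k\le D$, define a *$k$-stream* as follows. At every step, models $1,\dots,k$ output independent fair bits, and the others output $1/2$. The label equals the output of a hidden model, drawn once uniformly from $[k]$. This model has zero loss.

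Suppose at most $m$ stored outputs of the stream are read per step, and all side information is independent of the stream and its hidden model. Put
$$t_0(k,m)=\min\big\{T,\max\{1,\lfloor k/(2m)\rfloor\}\big\}\ \ge\ \tfrac16\min\{T,1+k/m\}.$$
We claim that every prediction in the first $t_0$ steps has expected loss at least $1/8$.

At step 1, even given all outputs, the conditional variance of the label has mean $\frac14(1-1/k)\ge1/8$. Now let $t\le k/(2m)$. Until the hidden model is selected, the observations can be coupled with those of a stream whose labels are independent fair bits. So it is selected in the first $t$ steps with probability at most $tm/k\le1/2$. If it is not selected, the current label is a fair bit independent of all observations, and the expected loss is at least $1/4$. This proves the claim.

**Part (i).** Give $n$ clients the same $D$-stream. Together they read at most $nM$ outputs per step. Thus
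$$\mathbb E\mathcal R_n\ge\tfrac1{48}\min\{T,\ 1+D/(nM)\}.\tag{14}$$

Next let $k=\min\{D,\lfloor N/(16n)\rfloor\}$. If $k<2$, then $N/n<32$, and (14) already proves (i). Otherwise, give the $N$ clients independent $k$-streams, and let $t_0=t_0(k,M)$. Their total expected loss in the first $t_0$ steps is at least $Nt_0/8$.

Among the clients with each hidden model, form as many disjoint groups of size $n$ as possible. Fewer than $kn\le N/16$ clients remain, and they account for at most $Nt_0/16$ of this loss. Each group has a common model with zero loss, so $\mathcal R_n$ is at least the average loss of the grouped clients. Therefore
$$\mathbb E\mathcal R_n\ge t_0/16\ge\tfrac1{96}\min\{T,\ 1+k/M\}.\tag{15}$$
Since $\kappa_n\le D/n+\min\{D,N/n\}\le D/n+32k$, the larger of (14) and (15) proves (i).

**Part (ii).** Give all clients the same $D$-stream. Without sharing, the claim applies to each client with $m=M$.

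**Part (iii).** If $D<4M$, part (i) suffices. Otherwise, form $n$ disjoint pairs of clients and treat the pairs independently. At each step, the two members of a pair have the same fresh fair bit as their label.

For each stored model, an independent hidden fair coin designates one member as *favored*. As long as neither member has selected the model at an earlier step, it outputs the label for the favored member and the opposite bit for the other. Afterwards it outputs $1/2$ for both.

Draw $j$ uniformly from $[D]$, independently of everything else. Let $G$ consist of the $n$ members favored by $j$. Fix a pair and a step $t$. Condition on $j$, its coin, the past observations, and the selections at step $t$.

Unless the pair selects $j$ for the first time at step $t$, every output it reads is either $1/2$ or masked by an unobserved fair coin. The label then remains fair, and the favored member has expected loss at least $1/4$. Its expected regret against $j$ at step $t$ is therefore:

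- at least $1/4$ before the first selection of $j$;
- at least $0$ at the first selection, since $j$ has zero loss;
- at least $0$ afterwards, since $j$ has loss $1/4$.

The pair selects $j$ in the first $t$ steps with probability at most $2Mt/D$. So every step $t\le\min\{T,D/(4M)\}$ contributes at least $1/8$ in expectation. Averaging over the pairs gives
$$\mathbb E\mathcal R_n\ge\tfrac18\min\{T,\lfloor D/(4M)\rfloor\},$$
which proves (iii). ∎
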